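# Can a Leader Learn to Commit in Linear Markov Games from Best Responses Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an episodic Markov game in which a leader with $m$ actions commits to mixed strategies and a myopic follower with $n$ actions best responds. The transitions are linear in $d$ features, the follower's reward is linear in $p$ features, and both are unknown. The leader sees the follower's actions but never his rewards. We give an algorithm with regret $\tilde O\big(H^2\sqrt{(d^2+Np)\,dK}\big)$ over $K$ episodes of length $H$, for any number of states. Here $N$ bounds the number of vertices of the best-response regions at a state, and one can always take

$$N=\binom{n+\lfloor m/2\rfloor}{n}+\binom{n+\lfloor (m-1)/2\rfloor}{n}-1 .$$

The benchmark is the $\delta$-robust Stackelberg value, or the exact value under an inducibility margin. Both parameters enter only through logarithms. For $d=3$ and large $K$, we prove a lower bound that matches up to a factor $O(m)$ and logarithms, even with known transitions. To our knowledge, the best earlier rate against a perfectly rational follower with unknown linear reward, for any number of states, was $K^{1-1/p}$. It required known transitions and a follower reward that does not depend on the state.

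## 1 Introduction

Many sequential decisions take the form of a public commitment to which someone else reacts. A regulator announces inspection probabilities, a firm chooses how to comply, and the outcome changes the conditions under which the next firm is inspected. The regulator plans over a long horizon, whereas each firm cares about its own encounter. Such interactions are modeled by Markov games with a leader and a myopic follower.

Zhong, Yang, Wang and Jordan (2021) showed how to do reinforcement learning (RL) in these games when the state space is large. Their key observation is that the best responses of a myopic follower do not depend on any continuation value. The bilevel problem therefore splits into one matrix game per state, and optimistic least-squares value iteration (LSVI) can supply the leader's payoff matrix. Since equilibria are unstable, they round the input of the matrix game to a fixed net before solving it. Their method needs the follower's reward function.

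A regulator usually sees only what firms do, and existing guarantees for this feedback fall into two groups. Chen, Wang and Yang (2023) and Zhang (2026) assume a logit follower. Their bounds diverge as the follower approaches perfect rationality. Lauffer et al. (2022) treat a perfectly rational follower, assuming known transitions and a follower reward that is independent of the state. Their regret is of order $K^{1-1/p}$ for a reward with $p$ parameters. This leaves the following question open:

> *Is $\sqrt K$ regret possible against a perfectly rational follower whose reward is never observed, when the state space is large, and what does the hidden reward cost?*

There are three obstacles. First, a valuable follower action may be a best response only on a tiny set of commitments, and other commitments give no hint that it exists. Second, a state may never recur, so the leader cannot run a query algorithm at it. Third, a wrong model of the follower can make some states look unattractive, in which case the leader never visits them and never finds the error.

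**Our contributions.** We answer the question in three parts.

First, we use the observation of Zhong et al. for a new purpose. Because best responses ignore continuation values, a candidate model of the follower has a *fixed* set of states at which it is wrong, however the leader's value estimates change. At such a state, one random test commitment refutes the model with probability at least $1/N$. Tests that refute nothing then bound the probability of reaching the set, uniformly over all states and actions. This bound serves as a second exploration bonus in LSVI.

Second, we prove that the resulting algorithm has regret $\tilde O\big(H^2\sqrt{(d^2+Np)dK}\big)$ (Theorem 4.2 and Corollary 4.3). Ties may be broken adversarially.

Third, we prove a lower bound (Theorem 5.1). For transition dimension $d=3$, it determines the minimax regret as $H^2\sqrt{NpK}$, up to a factor $O(m)$ and logarithms. In particular, for fixed $m$ the exponent of $n$ is exactly $\lfloor m/2\rfloor/2$.

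## 2 Related Work

**RL with observable follower rewards.** Zhong et al. (2021) obtain regret $\tilde O(H^2\sqrt{d^3K})$ with known rewards. Their tabular extension, like Bai et al. (2021), estimates the follower's reward from samples of it. We borrow their stagewise decomposition and their rounding device. These build on Jin et al. (2020) and Xie et al. (2020).

**RL from the follower's actions.** For a logit follower with rationality $\eta$, the bounds of Chen et al. (2023) are exponential in $\eta$. Zhang (2026) attains $\tilde O(dH^{3/2}\sqrt K)$ plus a term that, for fixed $n$, is polynomial in $\eta$ and the number of states. Neither covers exact best responses. The closest work is Lauffer et al. (2022), whose algorithm is optimistic over all consistent follower models. We improve their exponent of $K$ for every $p\ge3$, while allowing unknown transitions and state-dependent rewards. Their bound involves neither $d$ nor $N$, but it contains a game-dependent conditioning constant.

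**Learning to commit without dynamics.** Letchford et al. (2009), Peng et al. (2019) and Bacchiocchi et al. (2024) learn a single matrix game from best responses. Verifying a best-response region at its vertices comes from this literature. The bound of Bacchiocchi et al. scales with $\binom{m+n}{m}$. Zhao et al. (2023) give hardness results for continuous actions, and Feng et al. (2025) study linear contracts with contexts. Our robust benchmark, and its comparison with the exact one, follow Gan et al. (2023).

**Techniques.** Cutting a padded version space at its centroid is a tool of contextual search (Liu et al., 2021; Gollapudi et al., 2021). Paying for occasional random tests is the method of apple tasting (Helmbold et al., 2000). The weights in our second bonus are online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023), and similar weights appear in He et al. (2022). Our lower bound combines hidden actions (Peng et al., 2019), contexts on a sphere (Feng et al., 2025), and games built from cyclic polytopes (von Stengel, 1999).

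**Notation.** We write $[k]=\{1,\dots,k\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The unit ball of $\mathbb R^p$ is $\mathbb B$, and $\Pi$ is truncation to $[0,H]$. For a function $f(x,a,b)$ and a distribution $q$ over $a$, we put $f(x,q,b)=\sum_aq(a)f(x,a,b)$.

## 3 Preliminaries

### 3.1 Leader-Follower Markov Games

The game has a countable state space $\mathcal S$, leader actions $\mathcal A=[m]$, follower actions $\mathcal B=[n]$, and horizon $H$. Write $z=(x,a,b)$. At step $h$ the leader receives $r_h(z)\in[0,1]$, the follower receives $u_h(z)$, and the next state is drawn from $P_h(\cdot\mid z)$. We let $(P_hf)(z)$ be the expectation of $f$ at the next state.

A *commitment* is a distribution $q\in\Delta(\mathcal A)$. For $\delta\ge0$, the set of $\delta$-best responses to $q$ is

$$\mathrm{BR}^\delta_h(x,q)=\{b:\ u_h(x,q,b)\ge \max_{b'}u_h(x,q,b')-\delta\}.$$

### 3.2 Strong and Robust Stackelberg Values

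Set $V^*_{H+1}=V^\delta_{H+1}=0$ and define

$$Q^*_h=r_h+P_hV^*_{h+1},\qquad V^*_h(x)=\max_q\max_{b\in \mathrm{BR}^0_h(x,q)}Q_h^*(x,q,b),$$

$$Q^\delta_h=r_h+P_hV^\delta_{h+1},\qquad V^\delta_h(x)=\sup_q\min_{b\in \mathrm{BR}^\delta_h(x,q)}Q_h^\delta(x,q,b).$$

The strong Stackelberg value $V^*$ is the benchmark of Zhong et al. The robust value $V^\delta$ is what a fully informed leader can secure when the follower may choose any $\delta$-best response.

We say that the game has *margin* $\Delta>0$ if, for every $(h,x)$, there are a pair $(q^*,b^*)$ attaining $V_h^*(x)$ and a commitment $q^\circ$ such that

$$u_h(x,q^\circ,b^*)\ge u_h(x,q^\circ,b)+\Delta\quad\text{for all }b\ne b^*.$$

This condition concerns only the equilibrium action, and our main theorem does not need it.

### 3.3 Linear Markov Games and the Vertex Number

**Assumption 3.1 (Linear model).** There are known maps $\phi(z)\in\mathbb R^d$ and $\psi(z)\in\mathbb R^p$, of norm at most one, such that

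$$P_h(x'\mid z)=\langle\phi(z),\mu_h(x')\rangle,\qquad u_h(z)=\langle\psi(z),\theta_h^*\rangle .$$

The unknown parameters satisfy $\theta_h^*\in\mathbb B$, and $\|\sum_{x'}f(x')\mu_h(x')\|\le\sqrt d$ whenever $\|f\|_\infty\le1$.

For $\theta\in\mathbb R^p$, define

$$\mathrm{gap}_\theta(x,q,b)=\max_{b'}\langle\theta,\psi(x,q,b')-\psi(x,q,b)\rangle .$$

This function is convex in $q$ for fixed $\theta$, and convex in $\theta$ for fixed $q$.

For a matrix $U\in\mathbb R^{m\times n}$ with columns $U_b$, consider the polyhedron

$$E(U)=\{(q,t)\in\Delta(\mathcal A)\times\mathbb R:\ t\ge\langle q,U_b\rangle\text{ for all }b\}.$$

Let $W(U)$ be the set of $q$-coordinates of its vertices. Each best-response region is the projection of a bounded face of $E(U)$, so it is the convex hull of the points of $W(U)$ that it contains. We write $W_\theta(x)$ for $W(U)$ with $U_{ab}=\langle\theta,\psi(x,a,b)\rangle$.

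Throughout, $N$ is a known upper bound on $|W_\theta(x)|$ over all $x$ and $\theta$. The next lemma gives a choice that is always valid.

**Lemma 3.2.** For $m\ge2$ and $n\ge1$, the maximum of $|W(U)|$ over $U\in\mathbb R^{m\times n}$ is

$$N(m,n)=\binom{n+\lfloor m/2\rfloor}{n}+\binom{n+\lfloor (m-1)/2\rfloor}{n}-1 .$$

It is attained by a matrix with distinct columns.

*Proof.* This follows from the upper bound theorem for polytopes; see Appendix D. ∎

For example, $N(2,n)=n+1$ and $N(3,n)=2n+1$. In general $N(m,n)$ is polynomial when either argument is fixed.

## 4 Main Results for the Upper Bound

### 4.1 Setup and Learning Objective

The leader knows $r$, $\phi$ and $\psi$. Episode $k\in[K]$ starts at a state $x_1^k$, which an adaptive adversary may choose. At step $h$ the leader observes $x_h^k$ and announces a commitment $q_h^k$. The follower replies with $b_h^k$, which the leader observes. Then $a_h^k\sim q_h^k$ is drawn and the state moves according to $z_h^k=(x_h^k,a_h^k,b_h^k)$.

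Fix $\delta\in(0,1]$ and put $\rho=\delta/(50p)$.

**Assumption 4.1 (Myopic follower).** Every reply satisfies $b_h^k\in\mathrm{BR}_h^\rho(x_h^k,q_h^k)$. Subject to this, it may depend arbitrarily on the history.

A perfectly rational follower satisfies this for every $\delta$, whatever his tie-breaking rule. We measure performance by

$$\mathrm{Regret}_\delta(K)=\sum_{k=1}^K\Big(V_1^\delta(x_1^k)-\sum_{h=1}^Hr_h(z_h^k)\Big).$$

We write $\mathrm{Regret}_*(K)$ for the same quantity with $V^*$ in place of $V^\delta$.

### 4.2 Algorithm

Our algorithm, Optimistic Value Iteration with Audits, has three components.

**Follower model.** For each step $h$, we keep the set $\Theta_h$ of parameters consistent with the replies so far. Fix a $\rho$-net $\mathcal N$ of $2\mathbb B$ with $|\mathcal N|\le(1+4/\rho)^p$. Let $\mathrm{center}(\Theta)$ be a point of $\mathcal N$ nearest to the centroid of $\Theta+\rho\mathbb B$. The model $\theta_h$ is recomputed only when the volume of $\Theta_h+\rho\mathbb B$ has fallen by a constant factor. We call this a *switch*.

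**Stage game.** Given a model $\theta$ and a function $Q$, let

$$\widehat{\mathrm{BR}}_\theta(x,q)=\{b:\mathrm{gap}_\theta(x,q,b)<5\rho\},\qquad (\mathcal T_\theta Q)(x)=\max_q\min_{b\in\widehat{\mathrm{BR}}_\theta(x,q)}Q(x,q,b).\tag{1}$$

The strict inequality makes the inner minimum upper semicontinuous in $q$, so the maximum is attained. The value $\mathcal T_\theta Q$ can be discontinuous in $\theta$. This is why we round $\theta$ to a net, as Zhong et al. round $Q$.

**Audits.** With probability $\gamma$, the leader sets her plan aside and announces a uniformly random point of $W_{\theta_h}(x_h)$. The matrix $\Sigma_h$ records the features at step $h$ that preceded audits of the current model $\theta_{h+1}$.

---

**Algorithm 1: Optimistic Value Iteration with Audits**

For all $h$, initialize $\Theta_h=\Theta_h^\circ=\mathbb B$, $\theta_h=\mathrm{center}(\mathbb B)$ and $\Sigma_h=I/d$. Write $\phi_h^\tau=\phi(z_h^\tau)$. In episode $k=1,\dots,K$:

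1. **Plan.** Set $Q_H^k=r_H$ and $V_H^k=\mathcal T_{\theta_H}Q_H^k$. For $h=H-1,\dots,1$, set
$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V_{h+1}^k(x_{h+1}^\tau),$$
$$Q_h^k=\Pi\big\{r_h+\langle\phi,w_h^k\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}}+H\alpha\|\phi\|_{\Sigma_h^{-1}}\big\},\qquad V_h^k=\mathcal T_{\theta_h}Q_h^k .$$

2. **Play.** At each step $h$, draw a fresh coin $\xi_h^k\sim\mathrm{Bernoulli}(\gamma)$. If $\xi_h^k=1$, announce a uniformly random $q_h^k\in W_{\theta_h}(x_h^k)$. Otherwise announce a maximizer in $(\mathcal T_{\theta_h}Q_h^k)(x_h^k)$.

3. **Update.** For each $h$, do the following in order.
   - Set $\Theta_h\leftarrow\Theta_h\cap\{\theta:\mathrm{gap}_\theta(x_h^k,q_h^k,b_h^k)\le\rho\}$.
   - If $h\ge2$ and $\xi_h^k=1$, then with $v=\phi_{h-1}^k$ set
   $$\Sigma_{h-1}\leftarrow\Sigma_{h-1}+\frac{vv^\top}{\max\{\|v\|_{\Sigma_{h-1}^{-1}},\,1/K\}} .$$
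   - If $\mathrm{vol}(\Theta_h+\rho\mathbb B)\le\frac56\mathrm{vol}(\Theta_h^\circ+\rho\mathbb B)$, *switch*: set $\Theta_h^\circ\leftarrow\Theta_h$ and $\theta_h\leftarrow\mathrm{center}(\Theta_h)$, and, if $h\ge2$, reset $\Sigma_{h-1}\leftarrow I/d$.

---

The functions $Q_h^k$ and $V_h^k$ need only be evaluated at visited states. Our results concern sample efficiency, and we assume that volumes, centroids, vertex sets and the stage game (1) are computed exactly.

### 4.3 Theoretical Results

**Theorem 4.2.** Suppose Assumptions 3.1 and 4.1 hold. Let $\zeta\in(0,1)$ and $\iota=2\log\big(100\,dpHK/(\delta\zeta)\big)$. There is an absolute constant $C$ such that Algorithm 1, run with

$$\beta=CH\sqrt{(d^2+p)\iota},\qquad\alpha=N\iota,\qquad\gamma=\min\big\{1,\sqrt{Npd\iota^3/K}\big\},$$

satisfies, with probability at least $1-\zeta$,

$$\mathrm{Regret}_\delta(K)\le O\Big(H^2\sqrt{(d^2+Np)\,dK\iota^3}\Big).$$

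*Proof.* The proof is in Appendix A. ∎

**Corollary 4.3.** If the game has margin $\Delta$, then

$$\mathrm{Regret}_*(K)\le\mathrm{Regret}_\delta(K)+2H^2K\delta/\Delta .$$

Hence, against a perfectly rational follower, the choice $\delta=\min\{1,\Delta\}/K$ gives the bound of Theorem 4.2 for $\mathrm{Regret}_*(K)$. If $\Delta$ is unknown, the choice $\delta=1/K$ costs an additive $2H^2/\Delta$.

*Proof.* The proof is in Appendix B. ∎

**Cost of the Hidden Reward.** The term $H^2\sqrt{d^3K}$ is the known-reward rate of Zhong et al. Hiding the follower's reward adds $\tilde O(H^2\sqrt{NpdK})$. Section 5 shows that an added term of this kind is unavoidable.

**Necessity of a Robustness Parameter.** The dependence on $\delta$ cannot be dropped entirely. Take $H=1$ and $m=2$, and identify a commitment with $q\in[0,1]$. Give three follower actions the payoffs $(t-q)/2$, $(q-t)/2$ and $2^{-K-4}$, and pay the leader $1$ exactly when the third is played. Let $t$ be uniform on $\{j2^{-K-1}:j\in[2^{K+1}]\}$.

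Each commitment induces the third action for at most one $t$. Until it succeeds, a deterministic learner receives one bit per round, so fewer than $2^K$ commitments appear in its decision tree. It therefore succeeds with probability at most $1/2$. Every algorithm thus has expected regret at least $K/2$ when $\delta<2^{-K-4}$.

## 5 Main Results for the Lower Bound

### 5.1 Setup and Construction

The learner is now told everything except $\theta_1^*,\dots,\theta_H^*$. Fix $m,n,H\ge2$ and $p\ge m+3$, and let $J=\lfloor(p-1)/(m+2)\rfloor$, so that $J\ge p/(5m)$. We hide the follower's action $n$ at one vertex of one state in each of $J$ blocks of states.

**Base game.** By Lemma 3.2, choose $U\in\mathbb R^{m\times(n-1)}$ with distinct columns and $|W(U)|=N(m,n-1)$. Put $F(q)=\max_{b<n}\langle q,U_b\rangle$. For some $a_0\in\{1,2\}$, the set $W_0=\{v\in W(U):v(a_0)\le1/2\}$ has size $G\ge N(m,n-1)/2$.

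Each vertex of $E(U)$ is the unique minimizer of a linear functional, whose coefficient of $t$ must be positive. Hence, for each $v\in W_0$, there is $w_v\in\mathbb R^m$ with $\langle w_v,q\rangle\le F(q)$ on the simplex and equality only at $v$. By compactness, there is $\kappa>0$, depending only on $m$ and $n$, such that the sets

$$R_v=\{q:F(q)\le\langle w_v,q\rangle+\kappa\},\qquad v\in W_0,$$

are pairwise disjoint and contained in $\{q:q(a_0)\le3/4\}$.

**States and dynamics.** Let $L=\lceil\sqrt{K/(JG)}\rceil$, with $K$ large enough that $L\ge2H$. The states are *contexts* $(j,i)\in[J]\times[L]$ and two absorbing states, *win* and *lose*. The leader earns $1/2$ at a context, $1$ at win, and $0$ at lose. The initial state is a uniform context. From a context, the next state is

- win, if $b=n$;
- a fresh uniform context, if $b<n$ and $a=a_0$;
- lose, otherwise.

There are only three next-state distributions, so the transitions are linear with $d=3$.

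**Follower's reward.** For each $(h,j)$, draw $(i_{hj},v_{hj})$ uniformly and independently from $[L]\times W_0$. Put $M=2\kappa/(1-\cos(2\pi/L))$. At context $(j,i)$ and step $h$, the unscaled reward is $U_{ab}$ for $b<n$. For $b=n$ it is

$$w_{v_{hj}}(a)+\kappa-M\big(1-\cos(2\pi(i-i_{hj})/L)\big).\tag{2}$$

At the absorbing states it is $\mathbf 1\{b=1\}$. The follower plays $n$ whenever it is a best response, and otherwise plays the best response of least index.

### 5.2 Theoretical Results

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $m,n,H\ge2$ and $p\ge m+3$, and let $K\ge K_0(m,n,p,H)$. After rescaling the follower's reward, the games above satisfy Assumption 3.1 with $d=3$. They have margin at least $K^{-2}$, and $V^\delta=V^*$ for all $\delta\le K^{-2}$. For every algorithm, one of these games has

$$\mathbb E[\mathrm{Regret}_*(K)]\ge c\,H^2\sqrt{N(m,n-1)\,pK/m}.$$

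*Proof.* The proof is in Appendix C. ∎

**Optimality of the Bound.** Take $d=3$, $\delta=K^{-2}$ and $\zeta=1/K$. Theorem 4.2 then gives expected regret $\tilde O(H^2\sqrt{N(m,n)pK})$. The formula in Lemma 3.2 gives $N(m,n)\le(2+m/n)N(m,n-1)$. Apart from logarithms, the two bounds thus differ by a factor $O(m)$, and by $O(\sqrt m)$ when $n\ge m$.

## 6 Conclusion

A leader can learn to commit in a linear Markov game at rate $\sqrt K$ without observing the follower's reward. The price is governed by the number of vertices of the best-response regions, and our bounds match in $K$, $H$, $p$ and $n$ up to logarithms and a factor $O(m)$. We have not determined the optimal dependence on $d$. It also remains open how to treat several interacting followers, and whether the algorithm can be implemented in time polynomial in $N$ and the other parameters.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
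- Bacchiocchi, F., Bollini, M., Castiglioni, M., Marchesi, A. and Gatti, N. (2024). The sample complexity of Stackelberg games. arXiv:2405.06977.
- Bai, Y., Jin, C., Wang, H. and Xiong, C. (2021). Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*.
- Chen, S., Wang, M. and Yang, Z. (2023). Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.
- Feng, Y., Ma, M., Peng, B. and Wan, Z. (2025). Contextual search in principal-agent games: The curse of degeneracy. arXiv:2510.18567.
- Gan, J., Han, M., Wu, J. and Xu, H. (2023). Robust Stackelberg equilibria. *EC*.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R. and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
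- He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Helmbold, D., Littlestone, N. and Long, P. (2000). Apple tasting. *Information and Computation*.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Lauffer, N., Ghasemi, M., Hashemi, A., Savas, Y. and Topcu, U. (2022). No-regret learning in dynamic Stackelberg games. arXiv:2202.04786.
- Letchford, J., Conitzer, V. and Munagala, K. (2009). Learning and approximating the optimal strategy to commit to. *SAGT*.
- Liu, A., Paes Leme, R. and Schneider, J. (2021). Optimal contextual pricing and extensions. *SODA*.
- McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*.
- Peng, B., Shen, W., Tang, P. and Zuo, S. (2019). Learning optimal strategies to commit to. *AAAI*.
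- von Stengel, B. (1999). New maximal numbers of equilibria in bimatrix games. *Discrete Comput. Geom.*
- Woodruff, D. and Yasuda, T. (2023). Online Lewis weight sampling. *SODA*.
- Xie, Q., Chen, Y., Wang, Z. and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.
- Zhang, W. (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.
- Zhao, G., Zhu, B., Jiao, J. and Jordan, M. I. (2023). Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518.
- Zhong, H., Yang, Z., Wang, Z. and Jordan, M. I. (2021). Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? arXiv:2112.13521.

## A Proof of Theorem 4.2

If $\gamma=1$, the claim follows from $\mathrm{Regret}_\delta(K)\le HK$. We may therefore assume $\gamma<1$, which implies $N\le K$.

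Let $\theta_h^k$ and $\Sigma_h^k$ be the values at the start of episode $k$, and put $V_{H+1}^k=0$. Let $\chi_h^k$ indicate a switch at step $h$ in episode $k$. The switches at step $h$ divide the episodes into *phases*, each switch ending a phase.

**Lemma A.1 (Few switches).** Each step has at most $3p\iota$ switches and at most $4p\iota$ phases.

*Proof.* By Assumption 4.1, the compact convex set $\Theta_h$ always contains $\theta_h^*$. The volume of $\Theta_h+\rho\mathbb B$ therefore stays between $\mathrm{vol}(\rho\mathbb B)$ and $\mathrm{vol}((1+\rho)\mathbb B)$. So there are at most $p\log(1+1/\rho)/\log(6/5)\le3p\iota$ switches. ∎

A reply that causes no switch carries information about every follower action, including those not played.

**Lemma A.2 (Replies without a switch).** Suppose $\chi_h^k=0$, and abbreviate $x=x_h^k$, $q=q_h^k$ and $\theta=\theta_h^k$. Then $b_h^k\in\widehat{\mathrm{BR}}_\theta(x,q)$, and

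$$\mathrm{gap}_{\theta_h^*}(x,q,b)\le5p\,\big(\mathrm{gap}_\theta(x,q,b)+5\rho\big)\quad\text{for all }b\in\mathcal B.\tag{3}$$

*Proof.* See §A.1. ∎

Let $\mathcal D_h^k$ be the set of *defective* states: those $x$ for which (3), with $\theta=\theta_h^k$, fails at some $q\in W_\theta(x)$. This set depends only on $\theta_h^k$ and $\theta_h^*$. In particular, it is constant during a phase.

**Lemma A.3 (Vertex certificate).**

(i) If $x\notin\mathcal D_h^k$, then $\widehat{\mathrm{BR}}_{\theta_h^k}(x,q)\subseteq\mathrm{BR}_h^\delta(x,q)$ for every commitment $q$.

(ii) An audit at a state of $\mathcal D_h^k$ causes a switch with conditional probability at least $1/N$.

*Proof.* Fix $b$. On each best-response region of $\theta_h^k$ at $x$, the right side of (3) is affine in $q$ and the left side is convex. If $x\notin\mathcal D_h^k$, then (3) holds at the vertices of the region, and hence throughout it. These regions cover the simplex. For $b\in\widehat{\mathrm{BR}}_{\theta_h^k}(x,q)$, the right side is below $50p\rho=\delta$, which proves (i).

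For (ii), the audit selects a vertex violating (3) with probability at least $1/N$. By Lemma A.2, every admissible reply then causes a switch. ∎

The next two lemmas justify the two bonuses.

**Lemma A.4 (Regression).** With probability at least $1-He^{-\iota}$, for all $k$, $h<H$ and $z$,

$$|\langle\phi(z),w_h^k\rangle-(P_hV_{h+1}^k)(z)|\le\beta\|\phi(z)\|_{(\Lambda_h^k)^{-1}}.$$

*Proof.* See §A.2. ∎

**Lemma A.5 (Reaching a defective state).** With probability at least $1-HK^2e^{-\iota}$, for all $k$, $h<H$ and $z$,

$$P_h(\mathcal D_{h+1}^k\mid z)\le\alpha\|\phi(z)\|_{(\Sigma_h^k)^{-1}}.$$

*Proof.* See §A.3. ∎

**Lemma A.6 (Optimism).** On the events of Lemmas A.4 and A.5, for all $k$, $h$ and $x$,

$$V_h^k(x)\ge V_h^\delta(x)-H\,\mathbf 1\{x\in\mathcal D_h^k\}.\tag{4}$$

*Proof.* We first check that $Q_h^k\ge Q_h^\delta$ implies (4) at step $h$. At a defective state, (4) holds because $V_h^k\ge0$ and $V_h^\delta\le H$. At any other state, Lemma A.3(i) shows that for each $q$ the minimum in (1) is taken over a subset of $\mathrm{BR}_h^\delta(x,q)$, and of a larger function.

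Now use backward induction, starting from $Q_H^k=Q_H^\delta$. If (4) holds at step $h+1$, then the argument of $\Pi$ in $Q_h^k$ is at least

$$r_h+P_hV_{h+1}^k+H\,P_h(\mathcal D_{h+1}^k\mid\cdot)\ \ge\ r_h+P_hV_{h+1}^\delta=Q_h^\delta .$$

Truncation preserves the inequality because $Q_h^\delta\le H$. ∎

It remains to control the price of the second bonus. Write $\sigma_h^k=\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}$.

**Lemma A.7 (Total audit bonus).** With probability at least $1-He^{-\iota}$, for all $h<H$,

$$\sum_{k=1}^K\min\{1,\sigma_h^k\}\le26\,pd\iota^2/\gamma .$$

*Proof.* See §A.4. ∎

We now assemble the bound. Telescoping $V_h^k(x_h^k)-V_{h+1}^k(x_{h+1}^k)$ over $h$ gives $\mathrm{Regret}_\delta(K)=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\sum_k\big[V_1^\delta(x_1^k)-V_1^k(x_1^k)\big],\\
T_2&=\sum_{k,h}\big[V_h^k(x_h^k)-Q_h^k(x_h^k,q_h^k,b_h^k)\big],\\
T_3&=\sum_{k,h}\big(Q_h^k-r_h-P_hV_{h+1}^k\big)(z_h^k),\\
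T_4&=\sum_{k,h}\big[Q_h^k(x_h^k,q_h^k,b_h^k)-Q_h^k(z_h^k)\big]+\sum_{k,h}\big[(P_hV_{h+1}^k)(z_h^k)-V_{h+1}^k(x_{h+1}^k)\big].
\end{aligned}$$

We work on the events of Lemmas A.4, A.5 and A.7. Each of the three further concentration bounds below fails with probability at most $e^{-\iota}$.

**Term $T_1$.** Given the history through $x_1^k$, Lemma A.3(ii) shows that $\chi_1^k$ has mean at least $(\gamma/N)\mathbf 1\{x_1^k\in\mathcal D_1^k\}$. By Lemmas E.1 and A.1, at most $8Np\iota/\gamma$ initial states are defective. Then (4) gives $T_1\le8HNp\iota/\gamma$.

**Term $T_2$.** If $\xi_h^k=\chi_h^k=0$, then $q_h^k$ is a maximizer in (1), and $b_h^k\in\widehat{\mathrm{BR}}_{\theta_h^k}(x_h^k,q_h^k)$ by Lemma A.2. The summand is then nonpositive. In all other cases it is at most $H$. Lemmas E.1 and A.1 give

$$T_2\le H(2\gamma HK+\iota+3Hp\iota).$$

**Term $T_3$.** The summand vanishes for $h=H$. For $h<H$, Lemma A.4 shows that the argument of $\Pi$ is nonnegative, so truncation cannot increase it. The summand is thus at most $2\beta\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}+H\alpha\sigma_h^k$. It is also at most $H$. Since $\alpha\ge1$, we may replace $\sigma_h^k$ by $\min\{1,\sigma_h^k\}$. By Lemma E.2, Cauchy–Schwarz and Lemma A.7,

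$$T_3\le2\beta H\sqrt{dK\iota}+26H^2Npd\iota^3/\gamma .$$

**Term $T_4$.** In chronological order, these are $2HK$ martingale differences bounded by $H$. Here we use that $a_h^k$ is drawn after $b_h^k$ is chosen. The Azuma–Hoeffding inequality gives $T_4\le2H\sqrt{HK\iota}$.

The total failure probability is at most $(HK^2+2H+3)e^{-\iota}\le\zeta$. Adding the four bounds,

$$\mathrm{Regret}_\delta(K)\le O\Big(\gamma H^2K+H^2Npd\iota^3/\gamma+H^2\iota\sqrt{(d^2+p)dK}\Big).$$

Substituting $\gamma$ proves the theorem. ∎

### A.1 Proof of Lemma A.2

Let $Z=\Theta_h^\circ+\rho\mathbb B$ and let $c$ be its centroid, so that $\|\theta-c\|\le\rho$. Let $Z'=\Theta_h+\rho\mathbb B$ after the update in episode $k$. Since there is no switch, $\mathrm{vol}(Z')>\frac56\mathrm{vol}(Z)$.

Fix $b$ and put $g=\psi(x,q,b_h^k)-\psi(x,q,b)$, so that $\|g\|\le2$. We claim that

$$\langle\theta,g\rangle>-5\rho\qquad\text{and}\qquad\langle\theta_h^*,g\rangle+\rho\le5p\,(\langle\theta,g\rangle+5\rho).\tag{5}$$

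This is clear if $g=0$, so assume $g\ne0$. Every point of the updated $\Theta_h$ has inner product at least $-\rho$ with $g$. Every point of $Z'$ therefore has inner product at least $-3\rho$. With $s=\langle c,g\rangle+3\rho$, this says

$$Z'\subseteq Z_s:=\{y\in Z:\langle y-c,g\rangle\ge-s\}.$$

Lemma E.3 gives $\mathrm{vol}(Z_0)\le(1-1/e)\mathrm{vol}(Z)$, so necessarily $s>0$. Since $s\le\langle\theta,g\rangle+5\rho$, the first part of (5) follows.

Let $t=\langle\theta_h^*-c,g\rangle$, and suppose that $t\ge4ps$. The homothety with center $\theta_h^*\in Z$ and ratio $t/(t+s)$ maps $Z_s$ into $Z_0$. Therefore

$$\mathrm{vol}(Z')\le(1+s/t)^p\,\mathrm{vol}(Z_0)\le e^{1/4}(1-1/e)\,\mathrm{vol}(Z)<\tfrac56\mathrm{vol}(Z),$$

a contradiction. Thus $t<4ps$, and $\langle\theta_h^*,g\rangle+\rho=t+s-2\rho\le5ps$. This proves (5).

Taking $b$ to be a best response under $\theta$, the first part of (5) reads $\mathrm{gap}_\theta(x,q,b_h^k)<5\rho$. For arbitrary $b$, Assumption 4.1 gives $\mathrm{gap}_{\theta_h^*}(x,q,b)\le\langle\theta_h^*,g\rangle+\rho$. Also $\langle\theta,g\rangle\le\mathrm{gap}_\theta(x,q,b)$. The second part of (5) now yields (3). ∎

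### A.2 Proof of Lemma A.4

Fix $h<H$. Let $\mathcal V$ consist of the functions $\mathcal T_\theta Q$ with $\theta\in\mathcal N$ and

$$Q=\Pi\big\{r_{h+1}+\langle\phi,w\rangle+\sqrt{\phi^\top A\phi}+\sqrt{\phi^\top A'\phi}\big\},$$

where $\|w\|\le HK$, $0\preceq A\preceq\beta^2I$ and $0\preceq A'\preceq dH^2\alpha^2I$. This deterministic class contains every $V_{h+1}^k$, because $\Lambda\succeq I$ and $\Sigma\succeq I/d$ throughout.

For fixed $\theta$, the map $Q\mapsto\mathcal T_\theta Q$ is $1$-Lipschitz in the supremum norm. Cover $w$ at scale $1/(3K)$, and cover $A$ and $A'$ at scale $1/(9K^2)$ in Frobenius norm. Since $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$, this gives a $1/K$-cover of $\mathcal V$ whose logarithmic size is at most

$$p\log(1+4/\rho)+d\log(1+6HK^2)+2d^2\log\big(1+18K^2d^{3/2}(\beta^2+H^2\alpha^2)\big).$$

As $\alpha\le K\iota$, this is $O((d^2+p)\iota(1+\log C))$ for $C\ge1$.

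Abbreviate $V=V_{h+1}^k$ and $\Lambda=\Lambda_h^k$. Let $\bar w=\sum_{x'}V(x')\mu_h(x')$, so that $P_hV=\langle\phi,\bar w\rangle$ and $\|\bar w\|\le H\sqrt d$. Then

$$\Lambda(w_h^k-\bar w)=\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-(P_hV)(z_h^\tau)\big]-\bar w .$$

By Lemma E.4, with probability at least $1-e^{-\iota}$ and for all $k$,

$$\|w_h^k-\bar w\|_\Lambda\le O\Big(H\sqrt{(d^2+p)\iota(1+\log C)}\Big).$$

For a sufficiently large absolute constant $C$, this is at most $\beta$. Cauchy–Schwarz and a union bound over $h$ finish the proof. ∎

### A.3 Proof of Lemma A.5

Fix $h<H$. Write $y_\tau=P_h(\mathcal D_{h+1}^\tau\mid z_h^\tau)$, $\xi_\tau=\xi_{h+1}^\tau$ and $\chi_\tau=\chi_{h+1}^\tau$.

**Step 1: a surviving model has been audited on little defective mass.** Condition on the history through $z_h^\tau$ and on $\xi_\tau$. The coin is independent of that history and of $x_{h+1}^\tau$, so the next state is defective with probability $y_\tau$. By Lemma A.3(ii), a switch has conditional probability at least $\xi_\tau y_\tau/N$.

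Since $(1-t)e^t\le1$, the variable $(1-\chi_\tau)\exp(\xi_\tau y_\tau/N)$ has conditional mean at most one. For fixed $k_0<k$, the product of these variables over $k_0\le\tau<k$ therefore has mean at most one. Apply Markov's inequality and a union bound over $(h,k_0,k)$. With probability at least $1-HK^2e^{-\iota}$,

$$\chi_{k_0}=\dots=\chi_{k-1}=0\quad\Longrightarrow\quad\sum_{\tau=k_0}^{k-1}\xi_\tau y_\tau\le N\iota.\tag{6}$$

**Step 2: extension to all features.** Fix $k$, and let $k_0$ be the first episode of its phase at step $h+1$. The defective set $\mathcal D$ is the same in episodes $k_0,\dots,k$. Put $\nu=\sum_{x\in\mathcal D}\mu_h(x)$. Then $\|\nu\|\le\sqrt d$ and $\Sigma_h^{k_0}=I/d$, so $\|\nu\|_{\Sigma_h^{k_0}}\le1$.

Consider an episode $\tau\in[k_0,k)$ with $\xi_\tau=1$. We have $0\le y_\tau=\langle\phi_h^\tau,\nu\rangle\le\sigma_h^\tau\|\nu\|_{\Sigma_h^\tau}$. Hence

$$\|\nu\|^2_{\Sigma_h^{\tau+1}}=\|\nu\|^2_{\Sigma_h^\tau}+\frac{y_\tau^2}{\max\{\sigma_h^\tau,1/K\}}\le\|\nu\|^2_{\Sigma_h^\tau}+y_\tau\|\nu\|_{\Sigma_h^\tau}\le\Big(\|\nu\|_{\Sigma_h^\tau}+\frac{y_\tau}2\Big)^2 .$$

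The matrix does not change in the other episodes of $[k_0,k)$. By (6), $\|\nu\|_{\Sigma_h^k}\le1+N\iota/2\le\alpha$. Finally, $P_h(\mathcal D\mid z)=\langle\phi(z),\nu\rangle$, and Cauchy–Schwarz gives the claim. ∎

### A.4 Proof of Lemma A.7

Fix $h<H$ and a phase of step $h+1$. During the phase, $\Sigma_h$ starts at $I/d$ and receives at most $K$ updates, each of trace at most $K$. Before it is reset, its determinant therefore grows by a factor of at most $(1+K^2)^d\le e^{d\iota}$.

An update with $\sigma_h^k\ge1/K$ multiplies the determinant by exactly $1+\sigma_h^k$. The remaining updates do not decrease the determinant, and their values $\sigma_h^k$ sum to at most one. Using $\min\{1,\sigma\}\le2\log(1+\sigma)$ and then Lemma A.1,

$$\sum_{k=1}^K\xi_{h+1}^k\min\{1,\sigma_h^k\}\le4p\iota\,(1+2d\iota)\le12\,pd\iota^2 .$$

Given the history just before $\xi_{h+1}^k$ is drawn, the $k$-th summand has mean $\gamma\min\{1,\sigma_h^k\}$. Lemma E.1 gives $\gamma\sum_k\min\{1,\sigma_h^k\}\le24pd\iota^2+2\iota$ with probability at least $1-e^{-\iota}$. A union bound over $h$ completes the proof. ∎

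## B Proof of Corollary 4.3

Put $\lambda=2\delta/\Delta$ and $e_h=\sup_x\big(V_h^*(x)-V_h^\delta(x)\big)$. It suffices to show $e_1\le\lambda H^2$, which is immediate if $\lambda>1$.

Otherwise, fix $(h,x)$ and take $q^*,b^*,q^\circ$ as in the definition of margin. At $q=(1-\lambda)q^*+\lambda q^\circ$, the action $b^*$ beats every other action by at least $2\delta$. Thus $\mathrm{BR}_h^\delta(x,q)=\{b^*\}$, and

$$V_h^\delta(x)\ge Q_h^\delta(x,q,b^*)\ge Q_h^*(x,q,b^*)-e_{h+1}\ge V_h^*(x)-\lambda H-e_{h+1}.$$

So $e_h\le e_{h+1}+\lambda H$, and $e_{H+1}=0$ gives the claim. ∎

## C Proof of Theorem 5.1

Call the context $(j,i_{hj})$ *special* at step $h$.

**Step 1: validity.** Expanding the cosine in (2) shows that the unscaled reward is linear in

$$\Big(1,\ \big(w_{v_{hj}},\ \cos(2\pi i_{hj}/L),\ \sin(2\pi i_{hj}/L)\big)_{j\in[J]}\Big),$$

with features that do not depend on the hidden pairs. This vector has at most $p$ coordinates and norm $O_{m,n,p}(1)$. The features have norm $O_{m,n,p}(K)$, since $M\le\kappa L^2/4\le\kappa K$. Multiplying the reward by $\lambda=c_1(m,n,p)/K$ therefore enforces Assumption 3.1. We take $K$ large enough that $\lambda\kappa>K^{-2}$.

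At a special context, the follower plays $n$ exactly when $q\in R_{v_{hj}}$. At $q=v_{hj}$, this action beats all others by at least $\lambda\kappa$. At every other context, action $n$ is worse than the best action by at least $\lambda\kappa$, for every $q$.

Let $Y_h$ be the average of $V_h^*$ over contexts. All actions $b<n$ have the same effect on the leader. Backward induction therefore gives $V^\delta=V^*$ for $\delta\le K^{-2}$, with

$$V_h^*(x)=\begin{cases}\tfrac12+H-h&\text{at a special context},\\[2pt] \tfrac12+Y_{h+1}&\text{at any other context}.\end{cases}$$

The second value is attained by the pure commitment $a_0$.

The margin condition holds at special contexts and absorbing states by construction. For the other contexts, recall that $U$ has distinct columns, so commitments with a unique best response are dense. Some best response to $a_0$ is therefore the unique best response to some commitment. Its margin is $\lambda$ times a positive constant depending only on $m$ and $n$, which exceeds $K^{-2}$ for large $K$.

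**Step 2: losses.** A uniform context is special with probability $1/L\le1/(2H)$. An optimal leader earns $1/2$ per step until she meets a special context, and $1$ per step afterwards. Hence

$$\tfrac12(H-h)\le Y_{h+1}\le\tfrac34(H-h).$$

Let $\ell_h^k=V_h^*(x_h^k)-Q_h^*(x_h^k,q_h^k,b_h^k)\ge0$. Telescoping gives $\mathbb E[\mathrm{Regret}_*(K)]=\sum_{k,h}\mathbb E[\ell_h^k]$, where expectations from now on include the random choice of game.

Suppose that $h\le H/2$, that $x_h^k$ is a context, and that $b_h^k\ne n$. Then $Q_h^*(x_h^k,q_h^k,b_h^k)=\frac12+q_h^k(a_0)Y_{h+1}$, and so

$$\ell_h^k\ge\frac H4\big(1-q_h^k(a_0)\big)+\frac H8\,\mathbf 1\{x_h^k\text{ is special}\}.\tag{7}$$

Here $1-q_h^k(a_0)$ is the probability of moving to lose. If the expected number of episodes that make this move at a step $h\le H/2$ is at least $K/4$, then the regret is at least $HK/16$. That proves the theorem for large $K$, so assume the contrary.

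Reaching win requires visiting a special context. In the first $H/2$ steps this has probability at most $H/(2L)\le1/4$. Therefore

$$\sum_k\Pr(x_h^k\text{ is a context})\ge K/2\qquad\text{for all }h\le H/2.\tag{8}$$

**Step 3: one block.** Fix $h\le H/2$ and $j\in[J]$. Episode $k$ *probes* $(i,v)\in[L]\times W_0$ if $x_h^k=(j,i)$ and $q_h^k\in R_v$. By disjointness, it probes at most one pair. A probe is a *hit* if this pair is $(i_{hj},v_{hj})$. Hits are exactly the episodes in which the follower plays $n$ at step $h$ in block $j$.

Consider a reference run with the same randomness, in which action $n$ is removed at step $h$ in block $j$. This run is independent of $(i_{hj},v_{hj})$, and it agrees with the real run until the reply to the first hit. The probability of a hit among the first $t$ probes is therefore at most $t/(LG)$. Take $t=\lfloor LG/8\rfloor$.

*Case 1: a hit occurs with probability greater than $1/4$.* With probability at least $1/8$, the first $t$ probes then take place and all miss. Each has $q(a_0)\le3/4$, so each costs at least $H/16$ by (7). The expected loss at step $h$ in block $j$ is at least $H\lfloor LG/8\rfloor/128$.

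*Case 2: a hit occurs with probability at most $1/4$.* By (8), in expectation at least $K/4$ episodes are at a context at step $h$ and are not preceded by a hit. Condition on the game, the earlier episodes, and the event that $x_h^k$ is a context. That context is uniform on $JL$ values. So, in expectation, at least $K/(4JL)$ of these episodes visit $(j,i_{hj})$. At most one of them is a hit, and each of the others costs at least $H/8$ by (7). The expected loss at step $h$ in block $j$ is at least $\frac H8\big(\frac K{4JL}-1\big)$.

**Step 4: summation.** By the choice of $L$, both cases give expected loss at least $c'H\sqrt{GK/J}$ for large $K$, where $c'>0$ is absolute. The losses for different pairs $(h,j)$ are disjoint terms of the regret. Thus

$$\mathbb E[\mathrm{Regret}_*(K)]\ge c'\lfloor H/2\rfloor\,H\sqrt{JGK}.$$

Now use $\lfloor H/2\rfloor\ge H/3$, $J\ge p/(5m)$ and $G\ge N(m,n-1)/2$. Some game in the family has expected regret at least this average, which proves the theorem. ∎

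## D Proof of Lemma 3.2

The cone

$$\mathcal C=\{(q,t)\in\mathbb R^{m+1}:\ q\ge0,\ t\ge\langle q,U_b\rangle\text{ for all }b\}$$

is pointed and full-dimensional, and has at most $m+n$ facets. Its extreme rays are the ray through $(0,1)$ and the rays through the vertices of $E(U)$. A bounded cross-section of $\mathcal C$ is thus an $m$-dimensional polytope with $|W(U)|+1$ vertices. Lemma E.5 gives $|W(U)|+1\le\Phi(m,m+n)=N(m,n)+1$.

For equality, take $U_{ab}=(-1)^{m-a+1}/(m+b-a)$, which has distinct columns. Let $\omega(s)=\prod_{a=1}^m(s-a)$, and map $(q,t)$ to

$$f(s)=\omega(s)\Big(t+\sum_{a=1}^m\frac{(-1)^{m-a}q(a)}{s-a}\Big).$$

This is a linear bijection onto the polynomials of degree at most $m$. It satisfies

$$f(a)=|\omega'(a)|\,q(a),\qquad f(m+b)=\omega(m+b)\big(t-\langle q,U_b\rangle\big).$$

Hence $\mathcal C$ corresponds to $\{f:f(s)\ge0\text{ for }s\in[m+n]\}$. This is the dual of the cone generated by the points $(1,s,\dots,s^m)$, $s\in[m+n]$. Its extreme rays correspond to the $\Phi(m,m+n)$ facets of the cyclic polytope. ∎

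## E Supporting Lemmas

**Lemma E.1.** Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $Y_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each of the following holds with probability at least $1-e^{-\iota}$:

$$\sum_tY_t\le2\sum_tX_t+2\iota,\qquad\sum_tX_t\le2\sum_tY_t+\iota .$$

*Proof.* Convexity gives $\mathbb E[e^{-X_t}\mid\mathcal F_{t-1}]\le e^{-Y_t/2}$ and $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le e^{2Y_t}$. Apply Markov's inequality to $\exp\sum_t(Y_t/2-X_t)$ and to $\exp\sum_t(X_t-2Y_t)$. ∎

**Lemma E.2 (Abbasi-Yadkori et al., 2011, Lemma 11).** If $\phi_k\in\mathbb R^d$, $\|\phi_k\|\le1$ and $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$, then $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$.

**Lemma E.3 (Grünbaum, 1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

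**Lemma E.4 (Jin et al., 2020, Lemma D.4).** Let $x_\tau\in\mathcal S$ be $\mathcal F_\tau$-measurable, and let $\phi_\tau\in\mathbb R^d$ be $\mathcal F_{\tau-1}$-measurable with $\|\phi_\tau\|\le1$. Put $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Let $\mathcal V$ be a fixed class of functions $\mathcal S\to[0,H]$ with an $\varepsilon$-cover of size $\mathcal N_\varepsilon$ in the supremum norm. With probability at least $1-e^{-\iota}$, for all $k$ and all $V\in\mathcal V$,

$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(x_\tau)-\mathbb E[V(x_\tau)\mid\mathcal F_{\tau-1}]\big)\Big\|^2_{\Lambda_k^{-1}}\le4H^2\Big(\frac d2\log(k+1)+\log\mathcal N_\varepsilon+\iota\Big)+8k^2\varepsilon^2 .$$

**Lemma E.5 (Upper bound theorem; McMullen, 1970).** For $\ell>m\ge2$, the cyclic polytope $\mathrm{conv}\{(s,s^2,\dots,s^m):s\in[\ell]\}$ has

$$\Phi(m,\ell)=\binom{\ell-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{\ell-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}$$

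facets. Every $m$-dimensional polytope with at most $\ell$ facets has at most $\Phi(m,\ell)$ vertices.
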